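\documentclass[11pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cG}{\mathcal G}

\begin{document}
\begin{center}
{\Large\bf False Detection Probability of Multivariate EWMA and\\[3pt] MA Charts in Any Dimension}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf ABSTRACT:} Wu and Siegmund approximated the false detection probability (FDP) of the multivariate EWMA and moving average charts when the channels are standardized and their number is negligible compared with the control limit. We prove one explicit approximation that holds for every number of channels, covariance matrix, weight or window, and length of the monitoring interval. Its relative error is at most $C/\ln(1/p)$, where $p$ is the probability of exceeding the limit at a single time and $C$ is an absolute constant. This order of error is attained. The average run length is obtained with the same accuracy. The earlier formula follows as a special case, and we show that in high dimension it can be too large or too small by an unbounded factor.

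\medskip
\noindent{\bf Keywords:} Average run length; Cross-sectional dependence; EWMA and MA procedures; False detection probability; Relative error; Transient signal.\\
\noindent{\bf Subject Classifications:} 62L10; 60G70

\section{Introduction}

Suppose that $N$ channels are observed over time and that, when there is no signal, the observation vectors $X_t$ are independent $N(0,\Sigma)$. A transient signal shifts the mean for $L$ consecutive steps. Two standard procedures for detecting it are the multivariate EWMA (MEWMA) chart (Roberts (1959), Lowry et al.\ (1992)) and the multivariate version (MMA) of the moving average chart (Lai (1974), Bauer and Hackl (1978)). Each stops at the first time $\tau$ when a quadratic form in a weighted average of the data exceeds a limit $b^2$.

Wu and Siegmund (2022) proposed to design such charts by the {\em false detection probability} $\alpha(L)=P_0^*(\tau\le L)$, where $P_0^*$ refers to a chart in its stationary state with no signal. Their Theorems 5 and 6 give
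\begin{equation}\label{WS}
\alpha(L)\approx 2L\beta\,\frac{(b^2/2)^{N/2}}{\Gamma(N/2)}\,e^{-b^2/2}\,\upsilon(b\sqrt{2\beta}).
\end{equation}
Here $\beta$ is the EWMA weight or the reciprocal of the window length, and
\[
\upsilon(x)=\frac{2}{x^2}\exp\Big(-2\sum_{k\ge1}k^{-1}\Phi(-x\sqrt k/2)\Big)
\]
is the overshoot function of Siegmund (1985). They assume that the chart is standardized by the true $\Sigma$ and that $\beta\to0$, $N\to\infty$ and $N/b^2\to0$, together with $\beta b^2/N\to0$ for the MEWMA chart. The derivation follows the localization method of Siegmund and Yakir (2000) and gives no error bound. If $p$ is the probability of exceeding the limit at one time, then $N/b^2\to0$ amounts to $N=o(\ln(1/p))$. This excludes designs with many channels and a moderate false alarm rate.

Other regimes have been treated separately. For fixed $N$, the method of Pickands (1969) gives the tail of the maximum of a chi-square process; see Piterbarg (1994) and, on discrete grids, Bai (2018). Iscoe and McDonald (1989) bounded this tail for a fixed $l^2$-valued Ornstein--Uhlenbeck process. Zhang et al.\ (2010) and Siegmund et al.\ (2011) approximated the level of scan statistics for independent channels, the latter when $N$, the window and the threshold grow at the same rate. The factor $1-N/b^2$ in Corollary 1 below goes back to these two papers. Wu and Wu (2022) approximated the run length of the standardized MEWMA chart by a corrected diffusion, and found by simulation that neglected correlation between channels shortens it greatly. Li et al.\ (2022) and W.~B.~Wu (2026) study a complementary question, the comparison of high dimensional moving sum statistics for dependent data with Gaussian counterparts.

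The closest relative error bound known to us is that of Fang and Siegmund (2016). For a one-dimensional moving average of length $w$ from an exponential family and a fixed one-sided limit $h$, their error is of order $(\ln w)^2/w+\ln(w\wedge L)/L$, with a constant depending on $h$.

This paper gives an approximation for normal data whose relative error is $O(1/\ln(1/p))$ uniformly in $N$, $\Sigma$, $\beta$ and $L$. The chart need not be standardized by $\Sigma$, and no condition is placed on the eigenvalues. For the two-sided moving average chart with $N=1$ the bound is $C/(h^2w)$ for every $L$. The proof uses Pickands' conditioning on one value of the process and a decomposition by the last exceedance, as in Siegmund (1988) and Fang and Siegmund (2016). Uniformity in the eigenvalues comes from decomposing the normal law along the gradient flow of the quadratic form. The order of the error comes from a Lindeberg-type replacement of a martingale by Brownian motion, with a bound that does not depend on the spacing of the observations.

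Section 2 defines the charts and gives the results on the FDP, the average run length and the order of the error. Section 3 compares them with \eqref{WS}. The lemmas are proved in the Appendix.

\section{Multivariate Monitoring Charts}

\subsection{Definitions}

Under $P_0^*$, let $X_t$, $t\in\mathbb Z$, be independent $N(0,\Sigma)$. For weights with $\sum_{i\ge0}c_i^2=1$ and a nonnegative definite matrix $G$ with $G\Sigma\ne0$, define
\[
Y_t=\sum_{i\ge0}c_iX_{t-i},\qquad Q_t=Y_t^TGY_t,\qquad \tau=\inf\{t\ge1:Q_t>b^2\}.
\]
The standardized chart has $G=\Sigma^{-1}$. A diagonal $G$ gives a chart that ignores the correlation between channels. Let $\Lambda$ be the diagonal matrix of the nonzero eigenvalues $\lambda_j$ of $\Sigma^{1/2}G\Sigma^{1/2}$. Then $Q_t=Z_t^T\Lambda Z_t$, where the coordinates of $Z_t$ are independent stationary standard normal sequences with correlations $r_k=\sum_ic_ic_{i+k}$.

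Put $\beta=1-r_1$. Let $\rho_k$ be the supremum of the correlations between a linear combination of $\{Z_{1t}:t\le0\}$ and one of $\{Z_{1t}:t\ge k\}$. For $K\ge1$, we call the chart {\em $K$-regular} if $0<\beta\le1$ and
\begin{align}
&|r_{k+1}-2r_k+r_{k-1}|\le K\beta^2 &&\text{for }1\le k\le 1/(K\beta),\label{R1}\\
&|r_k|\le e^{-k\beta/K},\qquad \rho_k\le Ke^{-k\beta/K}&&\text{for }k\ge1.\label{R2}
\end{align}
The following charts are $4$-regular for all values of their parameters.

\medskip
\noindent{\bf (1) MEWMA chart:} Here $c_i\propto(1-\beta)^i$ with $0<\beta\le1$, and $r_k=\rho_k=(1-\beta)^k$.

\smallskip
\noindent{\bf (2) MMA chart:} Here $c_i=w^{-1/2}$ for $0\le i<w$. Then $r_k=(1-k/w)^+$, $\beta=1/w$, and $\rho_k=0$ for $k\ge w$.

\smallskip
\noindent{\bf (3) Moving-EWMA chart:} Here $c_i\propto e^{-\vartheta i}$ for $0\le i<w$, with $\vartheta>0$. For $k\le w$ we have $r_k=\sinh(\vartheta(w-k))/\sinh(\vartheta w)$, which is convex and log-concave in $k$. Hence $r_k\le r_1^k$ and $\max(1-e^{-\vartheta},1/w)\le\beta\le\vartheta\coth(\vartheta w)$. For $1\le k<w$ the second difference is $(1-e^{-\vartheta})^2e^{\vartheta}r_k\le\beta^2$. Again $\rho_k=0$ for $k\ge w$, which gives \eqref{R2} when $\vartheta w\le1$. When $\vartheta w>1$, note that $Z_{1t}\propto Z'_t-e^{-\vartheta w}Z'_{t-w}$ for an autoregression $Z'$ with coefficient $e^{-\vartheta}$. This gives $\rho_k\le(e^{-\vartheta k}+e^{-\vartheta w})/(1-e^{-\vartheta w})\le4e^{-\vartheta k}$ for $k<w$.

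\subsection{Approximation for FDP}

Let $p=P_0^*(Q_0>b^2)$ and let $f$ be the density of the weighted chi-square variable $Q_0$. Let $S(t)$ be Brownian motion with drift $-1/2$, unit variance and $S(0)=0$. Define $H_0=0$ and
\[
H_L(x)=E\max_{0\le k<L}e^{S(kx^2)}.
\]
By \eqref{spitzer} below, these numbers can be computed from $H_1=1$ and
\[
nH_{n+1}(x)=2\sum_{k=1}^n\Phi(x\sqrt k/2)\,H_{n+1-k}(x).
\]

\begin{theorem}
There is a constant $C$, depending only on $K$, such that for every $K$-regular chart, all $N,\Sigma,G$, all $b^2>\tr\Lambda$ and all $L\ge1$,
\begin{equation}\label{main}
\left|\frac{P_0^*(\tau\le L)}{1-\exp(-pH_L(x))}-1\right|\le\frac{C}{\ln(1/p)},
\qquad\text{where}\quad x^2=\frac{4\beta\,(b^2-\tr\Lambda)f(b^2)}{p}.
\end{equation}
For the MEWMA, MMA and moving-EWMA charts, $C$ is an absolute constant.
\end{theorem}

We first fix notation and state four lemmas. We write $P$ for $P_0^*$. The positive constants $c,C$ and those in $O(\cdot)$ depend only on $K$, and $C_q$ may also depend on $q$.

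Multiplying $G$ and $b^2$ by a common factor changes none of $\tau$, $p$, $x$. The function $\sum\lambda_j/(1-\theta\lambda_j)$ increases from $\tr\Lambda$ to $\infty$ on $0<\theta<1/\max\lambda_j$. Taking as the factor the $\theta$ at which it equals $b^2$, we may assume that
\[
0<\lambda_j<1,\qquad b^2=\sum\gamma_j,\qquad\text{where }\gamma_j=\lambda_j/(1-\lambda_j).
\]
With this normalization, put
\[
D=b^2-\tr\Lambda=\sum\frac{\gamma_j^2}{1+\gamma_j},\qquad \xi(z)=\frac{z^T\Lambda z-b^2}{2},\qquad \xi_t=\xi(Z_t),\qquad e^{-I}=Ee^{\xi_0}.
\]
Since $2I=\sum\int_0^{\gamma_j}s(1+s)^{-1}ds$, we have
\begin{equation}\label{basic}
D/4\le I\le D/2,\qquad\text{and also}\qquad \sum\lambda_j^2\le D.
\end{equation}
In Lemmas 2--4 we assume $D\ge D_0$ for a large constant $D_0=D_0(K)$.

The first lemma concerns $H_L$. Write $d(x)=x^2\upsilon(x)/2$ and, for a given integer $m\ge1$,
\[
\Delta_n(x)=H_n(x)-H_{(n-m)^+}(x).
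\]

\begin{lemma}
For all $x>0$ and $L\ge1$:

(i) $c\min(1,x^2)\le d(x)\le C\min(1,x^2)$ and $\max(1,Ld(x))\le H_L(x)\le Ld(x)+C$;

(ii) $|xH_L'(x)|+|x^2H_L''(x)|\le CH_L(x)$;

(iii) if $(m-1)x^2\le4$ and $m\le n\le n'$, then $0\le\Delta_n(x)-\Delta_{n'}(x)\le Ce^{-nx^2/16}$.
\end{lemma}

The second describes the law of $Z_0$. Every $z\ne0$ can be written uniquely as
\[
z=z_y=e^{y\Lambda/D}\omega,\qquad \xi(\omega)=0,\quad y\in\mathbb R.
\]
Let $f_0=2f(b^2)$ be the density of $\xi_0$ at $0$. Let $\pi$ be the conditional law of $Z_0$ given $\xi_0=0$; we use $\pi$ also for expectation under this law. Put
\[
\eta=\eta(\omega)=|\Lambda\omega|^2/D,\qquad \cG=\{\omega:|\eta-1|\le1/2\},\qquad \eta_0=p/f_0.
\]
The number $x$ in \eqref{main} satisfies $x^2=2\beta D/\eta_0$.

\begin{lemma}
(i) The coordinates $(\omega,y)$ of $Z_0$ have the law $f_0\,\eta(\omega)e^{-y-\psi(\omega,y)}\pi(d\omega)\,dy$, where $\psi\ge0$. For $\omega\in\cG$ and $|y|\le D$, we have $\xi(z_y)=\eta y+O(y^2/D)$ and $\psi=O(y^2/D)$.

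(ii) We have $ce^{-I}/D\le p\le e^{-I}$, $\eta_0=1+O(D^{-1/2})$, and
\[
\pi(\cG^c)+|\pi(\eta-\eta_0;\cG)|+\pi((\eta-\eta_0)^2)\le C/D.
\]
\end{lemma}

In particular, $\ln(1/p)$ is of exact order $D$. For the last two lemmas set
\[
m=\Big\lceil\frac1{\beta D}\Big\rceil,\qquad n_0=\Big\lceil\frac{(\ln D)^2}{\beta D}\Big\rceil,\qquad y_0=7\ln D,\qquad \mathcal R=\{z_y:\omega\in\cG,\ |y|\le2y_0\},
\]
\[
A_k=\Big\{\max_{k\le j<k+m}\xi_j>0\Big\},\qquad E_n=\Big\{\max_{0\le k<m\wedge n}\xi_k>0\ge\max_{m\le k<n}\xi_k\Big\},
\]
where an empty maximum is $-\infty$. By stationarity, and with $\alpha(0)=0$,
\begin{equation}\label{last}
P(E_n)=\alpha(n)-\alpha((n-m)^+).
\end{equation}

\begin{lemma}
We have $P(A_0,\ Z_0\notin\mathcal R)\le Cp/D^6$, and $P(A_0\cap A_k)\le Cp/D^6$ for $k\ge n_0$.
\end{lemma}

\begin{lemma}
For $\omega\in\cG$ and $1\le n\le n_0$, with $x_\omega^2=2\beta D/\eta(\omega)$,
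\[
\int_{|y|\le2y_0}P(E_n\mid Z_0=z_y)\,e^{-y-\psi(\omega,y)}\,dy=\Delta_n(x_\omega)+O(1/D).
\]
\end{lemma}

\noindent{\bf Proof of Theorem 1.} For a given chart, $D$ increases continuously from $0$ to $\infty$ as the original limit increases, while $p$ decreases. By Lemma 2(ii) at $D=D_0$, there is $p_0=p_0(K)>0$ such that $p\ge p_0$ whenever $D\le D_0$. In that case the numerator and denominator in \eqref{main} lie in $[1-e^{-p_0},1]$, and the bound holds with a large $C$. Assume now that $D>D_0$. Put $d=d(x)$ and $L_0=\lceil D^4/\beta\rceil$. By Lemma 1(i),
\begin{equation}\label{L0}
cD^4\le L_0d\le CD^5,\qquad\text{so that}\qquad pH_{L_0}(x)\le C/D.
\end{equation}

First suppose that $L\le L_0$. We claim that for $1\le n\le L_0$,
\begin{equation}\label{incr}
P(E_n)=f_0\,\pi\big(\eta\,\Delta_n(x_\omega);\cG\big)+O(p/D).
\end{equation}
For $n\le n_0$ this follows from Lemmas 2--4, since $E_n\subset A_0$. For $n>n_0$ we have $E_n\subset E_{n_0}$, and the difference is covered by at most $CD^5$ events $A_0\cap A_k$ with $k\ge n_0$. Thus $P(E_n)=P(E_{n_0})+O(p/D)$ by Lemma 3. On $\cG$ we have $(m-1)x_\omega^2\le4$ and $n_0x_\omega^2\ge(\ln D)^2$, so $\Delta_n(x_\omega)=\Delta_{n_0}(x_\omega)+O(1/D)$ by Lemma 1(iii). This proves \eqref{incr}.

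Sum \eqref{incr} over the positive integers $n=L,L-m,L-2m,\dots$. There are $\lceil L/m\rceil\le1+L\min(1,\beta D)\le CH_L(x)$ terms. By \eqref{last},
\[
\alpha(L)=f_0\,\pi(F(\eta);\cG)+O(pH_L(x)/D),\qquad F(\eta)=\eta H_L\big(\sqrt{2\beta D/\eta}\big).
\]
By Lemma 1(ii), $|F'|$ and $|F''|$ are at most $CF(\eta_0)$ on $[1/2,3/2]$. Taylor's formula at $\eta_0$ and Lemma 2(ii) give $\pi(F(\eta);\cG)=F(\eta_0)(1+O(1/D))$. Since $f_0F(\eta_0)=pH_L(x)$,
\begin{equation}\label{short}
\alpha(L)=pH_L(x)(1+O(1/D)),\qquad L\le L_0.
\end{equation}
Together with \eqref{L0}, this proves \eqref{main} for $L\le L_0$.

Next suppose that $L>L_0$, and put $\mu=Lpd$. Then $pH_L(x)=\mu(1+O(D^{-4}))$. For two jointly normal families, the maximal correlation between square integrable functions equals that between linear functions (Kolmogorov and Rozanov (1960)). Since the coordinates of $Z$ are independent, it follows that
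\begin{equation}\label{mix}
|P(A\cap B)-P(A)P(B)|\le\rho_k\sqrt{P(A)P(B)}
\end{equation}
if $A$ depends on $\{Z_t:t\le0\}$ and $B$ on $\{Z_t:t\ge k\}$.

Divide $\{1,\dots,L\}$ into $j$ intervals of lengths $\ell_i\in[L_0/3,L_0]$. Delete the last $g=\lceil D^2/\beta\rceil$ points of each, and let $B_i$ be the event of an exceedance in what remains of the $i$th interval. By \eqref{short}, \eqref{L0} and Lemma 1(i), $P(B_i)=\ell_ipd(1+O(1/D))=O(1/D)$. Hence $\prod_i(1-P(B_i))=\exp(-\mu(1+O(1/D)))$. An exceedance at a deleted point has probability at most $j\alpha(g)\le Cjp(gd+1)\le C\mu/D^2$. By \eqref{mix}, the product differs from $P(\bigcap_iB_i^c)$ by at most $j\rho_g\le C\mu p^{-1}e^{-D^2/K}\le C\mu/D^2$. Therefore
\begin{equation}\label{long}
P(\tau>L)=e^{-\mu}+O\big(\mu e^{-\mu/2}/D+\mu/D^2\big),\qquad L>L_0.
\end{equation}
For $\mu\le D$ the error is $O(\min(1,\mu)/D)$, which gives \eqref{main}. For $\mu>D$, apply \eqref{long} at $\lfloor D/(pd)\rfloor$ and use monotonicity to get $P(\tau>L)\le C/D$. This again gives \eqref{main}. \qed

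\subsection{Average Run Length and Order of the Error}

Let $ARL_0=E_0^*\tau$ be the average run length from the stationary state.

\begin{theorem}
In the setting of Theorem 1, if $p<p_0(K)$, then
\[
\frac1{ARL_0}=2\beta\,(b^2-\tr\Lambda)\,f(b^2)\,\upsilon(x)\Big(1+O\Big(\frac1{\ln(1/p)}\Big)\Big).
\]
\end{theorem}

\noindent{\bf Proof.} The leading term is $pd$. Let $L_1=\lceil\sqrt D/(pd)\rceil$. By \eqref{L0} and \eqref{long},
\[
pd\sum_{0\le L<L_1}P(\tau>L)=1+O(1/D),\qquad P(\tau>L_1)\le CD^{-3/2}.
\]
For $L\ge L_1$, \eqref{mix} gives $P(\tau>3L)\le P(\tau>L)(P(\tau>L)+\rho_L)\le P(\tau>L)/6$. Hence $pd\sum_{L\ge L_1}P(\tau>L)\le C\,pd\,L_1D^{-3/2}\sum_{i\ge0}3^i6^{-i}\le C/D$. \qed

\medskip
The next result shows that the order of the error in \eqref{main} is attained.

\begin{theorem}
Consider the MEWMA chart with $N=1$, $\Lambda=1$ and $\beta=x_0^2/(2b^2)$, where $x_0>0$ is fixed. As $b\to\infty$, we have $\ln(1/p)\sim b^2/2$ and
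\[
\frac{P_0^*(\tau\le2)}{1-\exp(-pH_2(x))}=1+\frac{x_0\phi(x_0/2)(1+x_0^2/8)}{2\Phi(x_0/2)\,b^2}+O(b^{-4}).
\]
\end{theorem}

\noindent{\bf Proof.} Here the constants may depend on $x_0$. Exceedances of opposite signs have probability at most $2\Phi(-2b^2/x_0)$ and can be neglected. For a standard normal pair with correlation $r$, the derivative in $r$ of the probability that both exceed $b$ is $e^{-b^2/(1+r)}/(2\pi\sqrt{1-r^2})$. Integrating from $1-\beta$ to $1$ with $s=b\sqrt{(1-r)/(1+r)}$ gives
\[
P(\max(Z_1,Z_2)>b)=\Phi(-b)+\frac{2\phi(b)}b\int_0^{s_0}\frac{\phi(s)\,ds}{1+s^2/b^2},\qquad s_0=\frac{x_0}2\Big(1+\frac{x_0^2}{8b^2}+O(b^{-4})\Big).
\]
Now $\phi(b)/(b\Phi(-b))=1+b^{-2}+O(b^{-4})$ and $\int_0^{s_0}(1-s^2)\phi(s)ds=s_0\phi(s_0)$. Thus
\[
\alpha(2)/p=2\Phi(x_0/2)+x_0\phi(x_0/2)(1+x_0^2/8)b^{-2}+O(b^{-4}).
\]
Finally, $H_2(x)=2\Phi(x/2)$ and $x^2=2\beta(b^2-1)\phi(b)/(b\Phi(-b))=x_0^2+O(b^{-4})$. \qed

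\section{Comparison for Standardized Charts and an Example}

For $G=\Sigma^{-1}$, the quantities $p$ and $x$ can be replaced by elementary expressions without loss in the order of the error.

\begin{cor}
Let the chart be $K$-regular with $\Lambda=I_N$, and let $a=b-N/b\ge\sqrt{D_0}$. Then for all $L\ge1$,
\[
\alpha(L)=(1-e^{-\mu_L})(1+O(a^{-2})),\qquad \mu_L=\frac{(b^2/2)^{N/2-1}e^{-b^2/2}}{(1-N/b^2)\Gamma(N/2)}\,H_L(a\sqrt{2\beta}).
\]
Moreover,
\begin{equation}\label{corr}
\mu_L=2L\beta\Big(1-\frac N{b^2}\Big)\frac{(b^2/2)^{N/2}}{\Gamma(N/2)}e^{-b^2/2}\,\upsilon(a\sqrt{2\beta})\Big(1+O\Big(\frac1{L\min(1,\beta a^2)}\Big)\Big).
\end{equation}
\end{cor}

\noindent{\bf Proof.} The normalizing factor is $\theta=1-N/b^2$. It gives $D=a^2$ and $\eta\equiv1$, and $f_0$ is the coefficient of $H_L$ in $\mu_L$. By Lemma 2(ii), $\eta_0=1+O(a^{-2})$. So $pH_L(x)=\mu_L(1+O(a^{-2}))$ by Lemma 1(ii), and Theorem 1 applies. Formula \eqref{corr} follows from Lemma 1(i). \qed

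\medskip
Suppose that $a\to\infty$, $L\min(1,\beta a^2)\to\infty$ and $\alpha(L)\to0$, so that the FDP is asymptotically proportional to $L$. Put $x_0=b\sqrt{2\beta}$ and $x_1=(1-N/b^2)x_0$. By \eqref{corr}, the ratio of the right side of \eqref{WS} to $\alpha(L)$ is asymptotic to
\[
\frac{x_0\upsilon(x_0)}{x_1\upsilon(x_1)}.
\]
We distinguish three cases, using $\upsilon(0+)=1$ and $d(\infty)=1$.

\smallskip
\noindent(i) If $N/b^2\to0$, the ratio tends to $1$, because $\ln d(x)$ is Lipschitz in $\ln x$ by Lemma 1. This proves \eqref{WS} without the conditions $N\to\infty$, $\beta\to0$ and $\beta b^2/N\to0$.

\noindent(ii) If $x_0\to0$, the ratio is asymptotic to $(1-N/b^2)^{-1}$.

\noindent(iii) If $x_1\to\infty$, the ratio is asymptotic to $1-N/b^2$.

\smallskip
\noindent Since $a^2$ has the order of $\ln(1/p)$, we have $N/b^2\to1$ exactly when $\ln(1/p)=o(N)$. In this range \eqref{WS} is too large by an unbounded factor in case (ii), and too small by an unbounded factor in case (iii).

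\medskip
\noindent{\bf Example.} Take $N=20$, $\beta=0.05$, $L=20$ and $b=6.5$. Then $p\approx0.00257$, $x\approx1.16$ and $H_{20}(x)\approx7.75$, so \eqref{main} gives an FDP of about $0.020$. Table 2 of Wu and Siegmund (2022) reports the simulated values $0.0190$ for the MEWMA chart and $0.0205$ for the MMA chart with $w=20$. Formula \eqref{WS} is also accurate for this design, although $N/b^2=0.47$. The reason is that $x\upsilon(x)$ is close to $0.6$ at both $x_1=1.08$ and $x_0=2.06$, so the effects of the two factors $1-N/b^2$ nearly cancel. Cases (ii) and (iii) show that this cancellation does not hold in general.

\section{Conclusion}

Up to a relative error of order $1/\ln(1/p)$, the FDP and $ARL_0$ of a regular chart are determined by the lag-one correlation of the weights and by the mean, density and tail probability of one weighted chi-square variable. This holds in every dimension and under any dependence between the channels. We have not evaluated the constant $C$ numerically. The proof uses normality and the quadratic form of the statistic, and it does not cover the windowed GLRT and CUSUM charts or charts with hard thresholds.

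\section{Appendix}

We use two standard facts about normal variables. First, a polynomial $X$ of degree $j\le2$ in jointly normal variables satisfies $\|X\|_q\le Cq^{j/2}\|X\|_2$ for $q\ge1$ (Janson (1997, Ch.~5)). It follows that if $X_0=0,X_1,\dots,X_n$ are such polynomials, then
\begin{equation}\label{chain}
\|X_k-X_l\|_2\le\Theta\sqrt{|k-l|/n}\ \text{ for all }k,l\quad\Longrightarrow\quad\big\|\max_k|X_k|\big\|_q\le Cq^{j/2}\Theta.
\end{equation}
Indeed, for $q\ge4$ the $i$th level of a dyadic decomposition contributes at most $Cq^{j/2}\Theta2^{i/q-i/2}$. Second, suppose that the coordinate pairs of $(U,U')$ are i.i.d.\ centered bivariate normal with standard deviations $s,s'$. Then by \eqref{basic},
\begin{equation}\label{bil}
\operatorname{Var}(U^T\Lambda U')\le2D(ss')^2.
\end{equation}

Given $m,n,x$ and a path $W$, we write $t_k=kx^2$ and
\[
W_1^*=\max_{0\le k<m\wedge n}W(t_k),\qquad W_2^*=\max_{m\le k<n}W(t_k),\qquad \Psi(W)=\big(e^{W_1^*}-e^{W_2^*}\big)^+.
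\]
Then $\Psi(W)=\max_{k<n}e^{W(t_k)}-\max_{m\le k<n}e^{W(t_k)}$. Since $Ee^{S(t_m)}=1$, we have $E\Psi(S)=\Delta_n(x)$.

\subsection{Proof of Lemma 1}

When $n$ is increased to $n'$, the variable $\Psi(S)$ decreases by at most
\[
\min\Big(e^{S_1^*},\sup_{t\ge t_n}e^{S(t)}\Big)\le e^{3S_1^*/4}\sup_{t\ge t_n}e^{S(t)/4}.
\]
Here $S_1^*\le\sup_{t\le4}S(t)$ and $E\sup_{t\ge t_n}e^{S(t)/2}=2e^{-t_n/8}$. The Cauchy--Schwarz inequality gives (iii).

The identity of Spitzer (1956) states that $\sum_{n\ge0}H_{n+1}s^n=\exp\big(\sum_{k\ge1}k^{-1}s^kEe^{S(t_k)^+}\big)$ for $0<s<1$. That is,
\begin{equation}\label{spitzer}
\sum_{n\ge0}H_{n+1}(x)s^n=\exp\Big(\sum_{k\ge1}\frac{2\Phi(x\sqrt k/2)}k\,s^k\Big).
\end{equation}
By (iii) with $m=1$, the differences $H_n-H_{n-1}$ decrease. Multiplying \eqref{spitzer} by $(1-s)^2$ and letting $s\uparrow1$ identifies their limit as $d(x)$. So $H_L-Ld(x)$ is nonnegative and nondecreasing in $L$. Take $m=\lceil x^{-2}\rceil$, let $n'\to\infty$ in (iii), and sum over $n=m,2m,\dots$. This gives $H_L-Ld(x)\le C$. Also $md(x)\le H_m\le C$, and the bound $2\Phi(-u)\le e^{-u^2/2}$ gives $d(x)\ge1-e^{-x^2/8}$. This proves (i).

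For (ii), let $\mathcal D=x\,\partial/\partial x$ and $e_k=\mathcal D(2\Phi(x\sqrt k/2)/k)$. Then
\[
\sum_k(|e_k|+|\mathcal De_k|)\le C\sum_kxk^{-1/2}e^{-kx^2/16}\le C.
\]
By \eqref{spitzer}, $\mathcal DH_{n+1}=\sum_{k=1}^ne_kH_{n+1-k}$. Since $H_n$ increases with $n$, this gives $|\mathcal DH_L|\le CH_L$. Applying $\mathcal D$ again gives $|\mathcal D^2H_L|\le CH_L$. \qed

\subsection{Proof of Lemma 2}

(i) Let $\varphi$ be the density of $Z_0$ and $dA$ the surface measure on $\{\xi=0\}$. Then $f_0\pi(d\omega)=\varphi(\omega)|\Lambda\omega|^{-1}dA$, and $dz=e^{y\tr\Lambda/D}D^{-1}|\Lambda\omega|\,dA\,dy$. The logarithmic derivative of $\varphi(z_y)e^{y\tr\Lambda/D}$ in $y$ is $-1-2\xi(z_y)/D$. This gives the stated law, with
\[
\psi=\frac2D\int_0^y\xi(z_s)\,ds\ge0.
\]
Since $0<\lambda_j<1$,
\begin{equation}\label{flow}
\frac{d}{dy}\xi(z_y)=\frac{|\Lambda z_y|^2}D,\qquad 0\le\frac d{dy}\ln|\Lambda z_y|^2\le\frac2D.
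\end{equation}
The two estimates in (i) follow.

(ii) Define $d\tilde P=e^{\xi_0+I}dP$. Under $\tilde P$ the variables $\zeta_j=(1-\lambda_j)^{1/2}Z_{j0}$ are independent standard normal. Since $\lambda_j\gamma_j=\gamma_j-\lambda_j$,
\begin{equation}\label{V}
2\xi_0=\sum\gamma_j(\zeta_j^2-1),\qquad |\Lambda Z_0|^2=D+2\xi_0-V,\qquad\text{where }V=\sum\lambda_j(\zeta_j^2-1).
\end{equation}
We shall show that
\begin{equation}\label{two}
f_0\ge ce^{-I}/D,\qquad \pi(V^2)\le CD.
\end{equation}

Put $e_j=\gamma_j/|\gamma|$, where $|\gamma|^2=\sum\gamma_j^2$, and let $T=\sum e_j(\zeta_j^2-1)$ and $R=\sum e_j^2\zeta_j^2$. Let $\tilde f$ be the $\tilde P$-density of $T$ at $0$, so that $f_0=2e^{-I}\tilde f/|\gamma|$. The conditional law given $T=0$ is $\pi$ under both measures. With $\partial=\sum e_j\zeta_j\,\partial/\partial\zeta_j$, the divergence theorem on $\{T>0\}$ gives
\begin{equation}\label{stein}
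2\tilde f\,\pi(uR)=\tilde E[Tu-\partial u;\,T>0]
\end{equation}
for functions $u(\zeta)$ that are smooth on $\{T\ge0\}$ and grow at most polynomially together with their gradients. Note that $0\le\partial R\le2R$.

Taking $u=1$ gives $2\tilde f\pi(R)=\tilde ET^+\ge c$, because $\tilde ET=0$, $\tilde ET^2=2$ and $\tilde ET^4\le C$. Taking $u=R$ gives $\tilde f\pi(R^2)\le C$. As $\pi(R)^2\le\pi(R^2)$, we get $\tilde f\ge c$. Also $\gamma_j-1\le D$ for each $j$, so $|\gamma|^2\le(D+2)D$. This proves the first half of \eqref{two}.

For the second half we need
\begin{equation}\label{small}
\tilde P(R\le\delta^2,\ T>0)\le C\delta^6,\qquad 0<\delta\le1/4.
\end{equation}
Let $\mathcal J=\{j:e_j<\delta\}$ and $s=\sum_{\mathcal J}e_j^2$. If $s\ge\delta$, the event forces $|s^{-1}\sum_{\mathcal J}e_j^2(\zeta_j^2-1)|\ge1/2$. If $s<\delta$, then $\sum_{\mathcal J^c}e_j>1-\delta$, while $\sum_{\mathcal J^c}e_j\zeta_j^2\le R/\delta\le\delta$ on the event. So the event forces $\sum_{\mathcal J}e_j(\zeta_j^2-1)\ge1/2$. In either case a centered quadratic polynomial with variance at most $2\delta$ is at least $1/2$ in absolute value. Its twelfth moment gives \eqref{small}.

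Hence $\tilde E[R^{-2};T>0]\le C$. Under $\tilde P$, both $V$ and $\partial V=2\sum e_j\lambda_j\zeta_j^2$ have $L^q$ norm at most $C_q\sqrt D$, by \eqref{basic}. Taking $u=V^2/R$ in \eqref{stein},
\[
2\tilde f\,\pi(V^2)\le\tilde E\big[R^{-1}\big((|T|+2)V^2+2|V\,\partial V|\big);\,T>0\big]\le CD.
\]
This proves \eqref{two}.

By \eqref{V}, $\eta=1-V/D$ on $\{\xi=0\}$. Thus $\pi((\eta-1)^2)\le C/D$, and so $\pi(1+\eta;\cG^c)\le C/D$. By (i),
\[
\eta_0=\pi\Big(\eta\int_0^\infty e^{-y-\psi}dy\Big)=\pi(\eta;\cG)+O(1/D).
\]
These estimates, \eqref{two} and the bound $p\le Ee^{\xi_0}$ give all the assertions of (ii). \qed

\subsection{Proof of Lemma 3}

The vectors $U_k=Z_k-r_kZ_0$ are independent of $Z_0$. With $\kappa(U)=(U^T\Lambda U-EU^T\Lambda U)/2$,
\begin{equation}\label{decomp}
\xi_k=r_k^2\xi_0-(1-r_k^2)D/2+r_kZ_0^T\Lambda U_k+\kappa(U_k).
\end{equation}
For $1\le k<n_0$ we have $k\beta\le(\ln D)^2/D$, and \eqref{R1} gives
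\begin{equation}\label{rk}
r_k-r_{k-1}=-\beta+O(k\beta^2),\qquad r_k=1-k\beta+O(k^2\beta^2).
\end{equation}
For $0\le k,l<n_0$, each coordinate of $U_k-U_l$ therefore has variance at most $2(1-r_{|k-l|})\le4\beta|k-l|$.

On $A_0$ we have $\xi_0+X>0$, where $X=4\max_{k<m}(|Z_0^T\Lambda U_k|+|\kappa(U_k)|)$. Recall that $(m-1)\beta\le1/D$. Given $Z_0$, \eqref{chain} applies to $Z_0^T\Lambda U_k$ with $j=1$ and $\Theta=2|\Lambda Z_0|/\sqrt D$. By \eqref{bil}, it applies to $\kappa(U_k)$ with $j=2$ and $\Theta=C/\sqrt D$. Expanding the exponentials and using the Cauchy--Schwarz inequality, we get
\[
E(e^{2X}\mid Z_0)\le C\exp(C|\Lambda Z_0|^2/D).
\]
When $\xi_0<0$, \eqref{V} gives $|\Lambda Z_0|^2\le D+|V|$. Also $\tilde Ee^{C|V|/D}$ is bounded, because $\tilde EV^2\le2D$. Hence
\begin{equation}\label{low}
P(A_0,\ \xi_0<-y_0)\le E[e^{2\xi_0+2X};\xi_0<-y_0]\le Ce^{-I-y_0}\tilde Ee^{C|V|/D}\le Cp/D^6,
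\end{equation}
where the last step uses Lemma 2(ii). In the same way $P(\xi_0>y_0)\le e^{-I-y_0}\le Cp/D^6$, and a high moment of $V$ gives
\[
P(\xi_0\ge-y_0,\ |V|>D/4)\le e^{-I+y_0}\tilde P(|V|>D/4)\le Cp/D^6.
\]
Suppose that $|\xi_0|\le y_0$ and $|V|\le D/4$. Then $|\Lambda Z_0|^2/D$ is within $1/4+2y_0/D$ of $1$. By \eqref{flow}, the derivative of $\xi$ along the flow through $Z_0$ stays in $[1/2,3/2]$ for time $2y_0$ in both directions. The flow therefore meets $\{\xi=0\}$ within this time, at a point of $\cG$. Thus $Z_0\in\mathcal R$, and the first assertion follows.

For the second, let $k\ge n_0$ and $s=(1-|r_k|)/(1+|r_k|)$. By \eqref{R2}, $s\ge c(\ln D)^2/D$. Passing to $Z_0\pm Z_k$ shows that $\xi_0+\xi_k$ has the law of $(1+|r_k|)(\xi'+s\xi'')$, where $\xi',\xi''$ are independent copies of $\xi_0$. By Jensen's inequality $Ee^{s\xi''}\le e^{-sI}$. Hence
\[
P(\xi_0\ge-y_0,\ \xi_k\ge-y_0)\le e^{2y_0-I-sI}\le CpD^{15}e^{-c(\ln D)^2}\le Cp/D^6.
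\]
Combine this with \eqref{low} at times $0$ and $k$. \qed

\subsection{Comparison with Brownian Motion}

For $k$ of order $m$, the term $\kappa(U_k)$ in \eqref{decomp} can be of order $D^{-1/2}$, which is too large to discard. We shall keep it inside a martingale whose variance rate differs from $1$ by order $1/D$, and then use the following lemma.

\begin{lemma}
Let $M$ be a continuous martingale with $M(0)=0$ and $\langle M\rangle_t=\int_0^t(1+\epsilon_s)ds$, where $|\epsilon_t|\le1/2$ and $\|\epsilon_t\|_6\le\delta(1+t)$. Put $W=M-\langle M\rangle/2$. If $(m-1)x^2\le4$, then for all $n\ge1$,
\[
|E\Psi(W)-\Delta_n(x)|\le C\delta.
\]
\end{lemma}

\noindent{\bf Proof.} Put $\bar\sigma_j=\min(1,x+(j+1)^{-1/2})$. We first show that for $0<s\le x^2$, the density $g$ of $\max_{0\le i\le j}S(s+t_i)$ satisfies
\begin{equation}\label{dens}
g(y)\le C\bar\sigma_j\,s^{-1/2}e^{-y/2},\qquad y\in\mathbb R.
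\end{equation}
Let $\sigma_j=P(S(t_i)\le0,\ 1\le i\le j)$. The formula of Sparre Andersen (Feller (1971, XII.7)) is $\sum_j\sigma_jz^j=\exp(\sum_kk^{-1}z^k\Phi(x\sqrt k/2))$. Take $z=e^{-1/(j+1)}$ and use $\Phi(x\sqrt k/2)\le1/2+x\sqrt k$. Since $\sigma_j$ decreases, we get $\sigma_j\le C(j+1)^{-1/2}$ for $j+1\le x^{-2}$, and then $\sigma_j\le C\bar\sigma_j$ for all $j$.

Consider the walk with $N(0,x^2)$ steps, and let $v_i$ be the density of its $i$th position on the event that the first $i$ positions are positive. This event has probability $\binom{2i}{i}4^{-i}\le C(i+1)^{-1/2}$. Conditioning at step $\lfloor i/2\rfloor$ therefore gives $v_i\le C/(xi)$. By duality, $\sum_iv_i$ is the density on $(0,\infty)$ of the renewal measure of the ascending ladder heights. Conditioning on the next to last position bounds it by the convolution of that measure, including its atom at $0$, with the $N(0,x^2)$ density. By scaling and subadditivity, the measure gives mass at most $C$ to any interval of length $x$. So $\sum_iv_i\le C/x$.

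The variable $\max_{i\le j}S(t_i)$ has an atom $\sigma_j$ at $0$. Decompose it according to the time of the maximum, and use the likelihood ratio $e^{-S(t)/2-t/8}$ with respect to the driftless walk. Its density at $y>0$ is then at most
\[
e^{-y/2}\sum_{i=1}^jv_i(y)\sigma_{j-i}\le\frac Cxe^{-y/2}\Big(\sigma_{\lceil j/2\rceil}+\frac1j\sum_{l<j}\sigma_l\Big)\le\frac{C\bar\sigma_j}xe^{-y/2}.
\]
We convolve with the law of $S(s)$, whose density is at most $s^{-1/2}e^{-y/2}$ and for which $Ee^{S(s)/2}\le1$. As $1/x\le s^{-1/2}$, this proves \eqref{dens}.

Now let $0\le k\le n-2$ and $t_k\le t\le t_{k+1}$. Holding $W(t_0),\dots,W(t_k)$ fixed, let $u(t,y)$ be the expected value of $\Psi$ when the later values are $y+S(t_j-t)$, $j>k$. The process $u(t,W(t))$ is continuous, starts at $\Delta_n(x)$, and equals $\Psi(W)$ at time $t_{n-1}$. For $t<t_{k+1}$ the function $u$ is smooth, $u_t+(u_{yy}-u_y)/2=0$, and $|u_y|\le2ne^y$. By It\^o's formula,
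\begin{equation}\label{ito}
E\Psi(W)-\Delta_n(x)=\frac12\sum_{k=0}^{n-2}\int_{t_k}^{t_{k+1}}E\big[\epsilon_t\,(u_{yy}-u_y)(t,W(t))\big]dt.
\end{equation}

Let $g$ be the density of $\max_{k<j<n}S(t_j-t)$, and put $\ell=\max_{j\le k}W(t_j)$ and $\ell'=\max_{m\le j\le k}W(t_j)$. Since $\Psi$ is a difference of two maxima, differentiation gives
\[
u_{yy}-u_y=e^{\ell}g(\ell-y)-e^{\ell'}g(\ell'-y),
\]
with no second term if $k<m$. This vanishes if $\ell=\ell'$. Otherwise $\ell'<\ell\le W_1^*$. By \eqref{dens}, in both cases
\[
|u_{yy}-u_y|\le C\bar\sigma_{n-2-k}\,(t_{k+1}-t)^{-1/2}e^{W_1^*/2+y/2}.
\]
Since $\langle M\rangle_4\le6$, we have $Ee^{qW_1^*}\le C_q$ for every $q$. Since $\langle M\rangle_t\ge t/2$, we have $Ee^{3W(t)/4}\le e^{-3t/64}$. H\"older's inequality with exponents $6,6,3/2$ gives
\[
E\big[|\epsilon_t|e^{W_1^*/2+W(t)/2}\big]\le C\delta(1+t)e^{-t/32}.
\]
So the absolute value of \eqref{ito} is at most
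\[
C\delta\min(x,1)\sum_{k=0}^{n-2}\bar\sigma_{n-2-k}\,e^{-kx^2/64}\le C\delta\min(x,1)\sum_{k\ge0}\bar\sigma_k\,e^{-kx^2/64}\le C\delta,
\]
where the first step is the rearrangement inequality. \qed

\subsection{Proof of Lemma 4}

First we represent $U_k$ by a Brownian motion. For $1\le k,l<n_0$ and $j=|k-l|$, the covariance between corresponding coordinates of $U_k-U_{k-1}$ and $U_l-U_{l-1}$ is
\[
(2r_j-r_{j+1}-r_{|j-1|})-(r_k-r_{k-1})(r_l-r_{l-1})=2\beta(1_{\{k=l\}}+e_{kl}).
\]
By \eqref{R1} and \eqref{rk}, $|e_{kl}|\le\bar e=C\beta$, and $(n_0-1)\bar e\le1/16$ for large $D$. The lower triangular Cholesky factor $(a_{kl})$ of $(1_{\{k=l\}}+e_{kl})$ is given by
\[
a_{ll}^2=1+e_{ll}-\sum_{i<l}a_{li}^2,\qquad a_{kl}=\Big(e_{kl}-\sum_{i<l}a_{ki}a_{li}\Big)\Big/a_{ll}\quad(k>l).
\]
Induction on $l$ gives $|a_{kl}-1_{\{k=l\}}|\le2\bar e$, since each sum is at most $4(n_0-1)\bar e^2\le\bar e/4$ in absolute value. Apply this factor to the increments of a standard vector Brownian motion $B$ over steps of length $2\beta$. We may then assume that
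\begin{equation}\label{couple}
U_k=B(2\beta k)+R_k,\qquad 0\le k<n_0,
\end{equation}
where $R_0=0$ and each coordinate of $R_k-R_{k-1}$ has standard deviation at most $C\beta\sqrt{k\beta}$.

Next we introduce the martingale. Fix $\omega\in\cG$, put $h^2=D/\eta$, and take $t_k=kx_\omega^2=2\beta kh^2$. Define
\[
M(t)=\eta^{-1}\big[\omega^T\Lambda B(t/h^2)+\kappa(B(t/h^2))\big].
\]
By It\^o's formula, $M$ is the stochastic integral of $\Lambda(\omega+B(t/h^2))/\sqrt{\eta D}$ with respect to the standard Brownian motion $hB(t/h^2)$. Since $|\Lambda\omega|^2=\eta D$, its variance rate is $1+\epsilon_t$, where
\[
\epsilon_t=\frac{2\omega^T\Lambda^2B(t/h^2)+|\Lambda B(t/h^2)|^2}{\eta D}.
\]
Doob's inequality, \eqref{basic} and $|\Lambda^2\omega|\le C\sqrt D$ give
\begin{equation}\label{eps}
\Big\|\sup_{s\le t}|\epsilon_s|\Big\|_q\le C_q(1+t)/D.
\end{equation}

Evaluate \eqref{decomp} at $Z_0=z_y$, with the same $U_k$ for all $y$, and define $\delta_k(y)$ by
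\[
\xi_k/\eta=y+M(t_k)-\langle M\rangle_{t_k}/2+\delta_k(y).
\]
We claim that for $1\le u\le D$, the supremum of $|\delta_k(y)|$ over $|y|\le u$ and over $k<n_0$ with $t_k\le u$ has $L^q$ norm at most $C_qu^2/D$. In this range $k\beta\le u/D$, and $\delta_k(y)$ is the sum of five terms.

\smallskip
\noindent(a) The term $r_k^2\xi(z_y)/\eta-y+(t_k-(1-r_k^2)h^2)/2$ is $O(u^2/D)$, by Lemma 2(i) and \eqref{rk}.

\noindent(b) The term $(\langle M\rangle_{t_k}-t_k)/2$ contributes at most $C_qu^2/D$, by \eqref{eps}.

\noindent(c) The third term is
\[
\eta^{-1}(r_kz_y-\omega)^T\Lambda U_k=\eta^{-1}\Big[(r_k-1)\omega^T\Lambda U_k+\frac{r_k}D\int_0^yz_s^T\Lambda^2U_k\,ds\Big].
\]
For a fixed vector $v$, \eqref{chain} gives $\|\max_k|v^TU_k|\|_q\le C_q|v|\sqrt{u/D}$. As $|\Lambda\omega|$ and $|\Lambda^2z_s|$ are at most $C\sqrt D$, Minkowski's inequality bounds the contribution by $C_qu^{3/2}/D$.

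\noindent(d) The term $\eta^{-1}\omega^T\Lambda R_k$ contributes at most $C_q\sqrt D(u/D)^{3/2}$, by summing the increments of $R_k$ in \eqref{couple}.

\noindent(e) The term $\eta^{-1}[\kappa(U_k)-\kappa(B(2\beta k))]$ is the centered version of $R_k^T\Lambda(U_k+B(2\beta k))/(2\eta)$. By \eqref{bil} and \eqref{couple}, its increment from $l$ to $k$ has $L^2$ norm at most $C\sqrt D(u/D)^{3/2}\sqrt{\beta|k-l|}$. By \eqref{chain} it contributes at most $C_q\sqrt D(u/D)^2$.

\smallskip
\noindent This proves the claim. Since $t_k\le4(\ln D)^2$ for $k<n_0$, summing over $u=1,2,4,\dots$ shows that
\[
\Xi=D\sup_{|y|\le2y_0,\ k<n_0}\frac{|\delta_k(y)|}{(1+|y|+t_k)^3}\qquad\text{satisfies}\qquad\|\Xi\|_q\le C_q.
\]

At times when $|\epsilon_t|>1/2$, replace the integrand of $M$ by a fixed unit vector. Call the resulting martingale $\hat M$, and put $W=\hat M-\langle\hat M\rangle/2$. By \eqref{eps} and Lemma 5,
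\begin{equation}\label{psiW}
E\Psi(W)=\Delta_n(x_\omega)+O(1/D).
\end{equation}
Let $E'(y)=\{y+W_1^*>0\ge y+W_2^*\}$, so that $\int e^{-y}P(E'(y))dy=E\Psi(W)$. Since $Ee^{2W_1^*}\le C$, the integrand is at most $Ce^{-|y|}$. By Lemma 2(i),
\begin{equation}\label{weight}
\int_{|y|\le2y_0}e^{-y-\psi}P(E'(y))\,dy=E\Psi(W)+O(1/D).
\end{equation}

It remains to replace $E'(y)$ by $E(y)$, the event $E_n$ evaluated at $Z_0=z_y$. Let $\Omega$ be the event that $\Xi\le\sqrt D$ and that $|\epsilon_t|\le1/2$ for all $t\le4(\ln D)^2$. By Markov's inequality $P(\Omega^c)\le CD^{-15}$. So $\Omega^c$ contributes at most $e^{2y_0}P(\Omega^c)\le C/D$ to the integral. On $\Omega$, for $|y|\le2y_0$ and $k<n_0$,
\[
\xi_k/\eta=y+W(t_k)+\delta_k(y),\qquad|\delta_k(y)|\le1.
\]
Put $J=\sup_{t\ge0}(W(t)+t/8)$. Then $0\le W_1^*\le J\le\sup(\hat M-\langle\hat M\rangle/4)$, so $P(J>s)\le e^{-s/2}$.

Suppose that $\Omega$ occurs together with exactly one of $E(y)$ and $E'(y)$. Then $y\ge-W_1^*-1$. Moreover, for $i=1$ or $i=2$, exactly one of $y+W_i^*$ and the corresponding maximum of the $\xi_k$ is positive. At an index $k$ where the positive maximum is attained,
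\[
|y+W_i^*|\le|\delta_k(y)|\qquad\text{and}\qquad y+W(t_k)\ge-1.
\]
The second inequality gives $t_k\le8(J+|y|+1)$, and the first then gives $|y+W_i^*|\le C\,\Xi\,(1+|y|+J)^3/D$. Splitting the range of $y$ into unit intervals, we obtain on $\Omega$
\[
\int_{|y|\le2y_0}e^{-y}\,|1_{E(y)}-1_{E'(y)}|\,dy\le\frac{C\,\Xi}D\sum_{j\ge-W_1^*-2}e^{-j}(2+|j|+J)^3\le\frac{C\,\Xi}De^{W_1^*}(1+J)^3.
\]
By H\"older's inequality the right side has expectation $O(1/D)$. Since $\psi\ge0$, the lemma follows from \eqref{psiW} and \eqref{weight}. \qed

\section*{References}
\begin{description}
\item[{\rm Bai, L. (2018)}] Extremes of locally-stationary chi-square processes on discrete grids. arXiv:1807.11687.
\item[{\rm Bauer, P. and Hackl, P. (1978)}] The use of MOSUMS for quality control. {\em Technometrics} {\bf 20}: 431--436.
\item[{\rm Fang, X. and Siegmund, D. (2016)}] Poisson approximation for two scan statistics with rates of convergence. {\em Annals of Applied Probability} {\bf 26}: 2384--2418.
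\item[{\rm Feller, W. (1971)}] {\em An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, New York.
\item[{\rm Iscoe, I. and McDonald, D. (1989)}] Large deviations for $l^2$-valued Ornstein--Uhlenbeck processes. {\em Annals of Probability} {\bf 17}: 58--73.
\item[{\rm Janson, S. (1997)}] {\em Gaussian Hilbert Spaces}. Cambridge University Press.
\item[{\rm Kolmogorov, A. N. and Rozanov, Yu. A. (1960)}] On strong mixing conditions for stationary Gaussian processes. {\em Theory of Probability and Its Applications} {\bf 5}: 204--208.
\item[{\rm Lai, T. L. (1974)}] Control charts based on weighted sums. {\em Annals of Statistics} {\bf 2}: 134--147.
\item[{\rm Li, J., Chen, L., Wang, W., and Wu, W. B. (2022)}] $\ell^2$ inference for change points in high-dimensional time series via a two-way MOSUM. arXiv:2208.13074.
\item[{\rm Lowry, C. A., Woodall, W. H., Champ, C. W., and Rigdon, S. E. (1992)}] A multivariate exponentially weighted moving average control chart. {\em Technometrics} {\bf 34}: 46--53.
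\item[{\rm Pickands, J. (1969)}] Upcrossing probabilities for stationary Gaussian processes. {\em Transactions of the American Mathematical Society} {\bf 145}: 51--73.
\item[{\rm Piterbarg, V. I. (1994)}] High excursions for nonstationary generalized chi-square processes. {\em Stochastic Processes and their Applications} {\bf 53}: 307--337.
\item[{\rm Roberts, S. W. (1959)}] Control chart tests based on geometric moving averages. {\em Technometrics} {\bf 1}: 239--250.
\item[{\rm Siegmund, D. (1985)}] {\em Sequential Analysis: Tests and Confidence Intervals}. Springer, New York.
\item[{\rm Siegmund, D. (1988)}] Approximate tail probabilities for the maxima of some random fields. {\em Annals of Probability} {\bf 16}: 487--501.
\item[{\rm Siegmund, D. and Yakir, B. (2000)}] Tail probabilities for the null distribution of scanning statistics. {\em Bernoulli} {\bf 6}: 191--213.
\item[{\rm Siegmund, D., Yakir, B., and Zhang, N. R. (2011)}] Detecting simultaneous variant intervals in aligned sequences. {\em Annals of Applied Statistics} {\bf 5}: 645--668.
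\item[{\rm Spitzer, F. (1956)}] A combinatorial lemma and its application to probability theory. {\em Transactions of the American Mathematical Society} {\bf 82}: 323--339.
\item[{\rm Wu, W. B. (2026)}] Gaussian quadratic calibration for Euclidean MOSUM under strong cross-sectional dependence. arXiv:2612.02796.
\item[{\rm Wu, Y. and Siegmund, D. (2022)}] Sequential detection of transient signals in high dimensional data stream. arXiv:2206.11731.
\item[{\rm Wu, Y. and Wu, W. B. (2022)}] Sequential detection of common change in high-dimensional data stream. arXiv:2206.11727.
\item[{\rm Zhang, N. R., Siegmund, D. O., Ji, H., and Li, J. Z. (2010)}] Detecting simultaneous changepoints in multiple sequences. {\em Biometrika} {\bf 97}: 631--645.
\end{description}

\end{document}
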